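# Universally Consistent Distributionally Robust Local Conditional Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Zhang, Blanchet, Delage and Ye robustify the $k$-nearest neighbor estimator by minimizing a worst-case conditional loss over a type-$\infty$ Wasserstein ball. We ask whether the robust estimator is still consistent for every distribution. It is not: however fast the positive ambiguity radius shrinks, there is a distribution with conditional mean $1/3$ under which the estimate converges to $1/2$ everywhere. We repair the estimator by letting it choose among $M$ neighborhoods, and we determine exactly how many are needed. With a vanishing relative ambiguity radius, universal consistency in mean holds if and only if $M\to\infty$. For $k=\lceil N^a\rceil$ and nondecreasing $M$, universal pointwise consistency holds if and only if $M/\log\log N\to\infty$. The proof rests on an extension of Stone's cone lemma to the rings just outside nearest neighbor balls.

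## 1 Introduction

Many conditional statistics of a response $Y$ given a covariate $X\in\mathbb R^n$, including means and quantiles, solve a problem of the form

$$\min_\beta\ \mathcal L(\beta|x),\qquad \mathcal L(\beta|x)\triangleq\mathbb E[\ell(Y,\beta)\,|\,X=x].$$

Nguyen et al. [16] estimate the solution from $N$ samples by minimizing

$$f_{\gamma,\rho}(\beta)\triangleq\sup_{\mathbb Q\in\mathbb B^\infty_\rho,\ \mathbb Q(X\in B(x,\gamma))>0}\mathbb E_{\mathbb Q}\big[\ell(Y,\beta)\,|\,X\in B(x,\gamma)\big].\tag{1}$$

Here $\mathbb B^\infty_\rho$ is the type-$\infty$ Wasserstein ball of radius $\rho$ around the empirical measure. In their experiments, $\gamma$ is an (interpolated) nearest neighbor distance and $\rho=\varepsilon\gamma$. They study consistency in two boundary cases. For $\gamma=0$ the estimator can be inconsistent, and for $\rho=0$ it is the $k$-nearest neighbor ($k$-NN) estimator.

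The best known guarantee for $k$-NN is Stone's theorem [18]: it is consistent whatever the law of $X$. It is therefore natural to ask *whether this guarantee survives a positive ambiguity radius, and if not, what it takes to restore it.* One might expect any sufficiently small $\varepsilon$ to be harmless. However, the adversary in (1) decides which samples near the boundary of the neighborhood are counted, and for a general law there may be many of them.

**Contributions.**

1. We show that no positive sequence $\varepsilon_N$ makes robust $k$-NN universally consistent, even if $k$ is chosen from the data.
2. We let the estimator choose among $M_N$ neighborhood radii, and give necessary and sufficient conditions for universal consistency in mean and pointwise. The pointwise threshold is $M_N\gg\log\log N$. It depends neither on the dimension nor on the speed at which $\varepsilon_N\to0$, and no selection rule can lower it.
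3. We prove that, for any measure on $\mathbb R^n$, one of the $M$ rings following a nearest neighbor ball is light, except at a set of centers whose measure is exponentially small in $M$. Consequently, the repaired estimator attains the classical $k$-NN rate and stays consistent when the sample is actually perturbed.

**Related work.** Stone [18] proved that $k$-NN is universally consistent in mean. Devroye [8] characterized its pointwise consistency for bounded responses, where $k/\log\log N\to\infty$ governs almost sure convergence. That iterated logarithm comes from sampling fluctuations. Ours comes from the geometry of the covariate law, and it is needed already for convergence in probability. Recent work extends the non-robust theory to metric spaces [12, 14].

Other robust conditional formulations are known to be consistent under regularity assumptions [1, 9]. Consistency under attacks on the test point is studied in [2], and minimax risks under Wasserstein contamination in [6]. We know of no distribution-free consistency result for (1) with $\rho>0$.

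The mass of thin annuli has been studied in ergodic theory and geometric measure theory [4, 13, 17]. The closest result is due to Pawelec, Urbański and Zdunik [17]. They prove that $\mu(B(x,2r))\le\log_2^{2+\delta}(1/r)\,\mu(B(x,r))$ for almost every $x$ and small $r$. They deduce that most annuli are light by multiplying growth factors, an idea that we also use. Their bound does not answer our question, because the nearest neighbor radius can be arbitrarily small in terms of $N$. Indeed, no useful doubling bound holds at that radius (Example 2.3).

In its place we use Stone's cones, in a form close to the ball intersection lemma of [15], together with farthest-first traversal [11] and random sampling in the style of [7]. The principle that a finite set has only linearly many relevant locations and scales is familiar from [5].

**Notations.** We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with closed balls $B(x,r)$ and open balls $B^\circ(x,r)$. The samples $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $\mu$ is the law of $X$. We write $[M]=\{1,\dots,M\}$. All selections are taken to be measurable.

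## 2 Local Conditional Estimate using the Lightest Ring

Throughout, $Y$ takes values in a compact set $\mathcal Y\subset\mathbb R^m$, $\beta$ ranges over a compact Euclidean set $\Theta$, and $\ell:\mathcal Y\times\Theta\to[0,1]$ is continuous. We do not treat unbounded responses. The ground metric is $\|x-x'\|+\mathbb D_{\mathcal Y}(y,y')$, where $\mathbb D_{\mathcal Y}$ is a continuous metric. By *mean estimation* we refer to the case $\mathcal Y=\Theta=[0,1]$, $\mathbb D_{\mathcal Y}(y,y')=|y-y'|$ and $\ell(y,\beta)=(y-\beta)^2$.

The set $\mathbb B^\infty_\rho$ consists of the measures $N^{-1}\sum_i\pi_i$ in which each probability measure $\pi_i$ is supported within distance $\rho$ of $(X_i,Y_i)$ [16, proof of Proposition 2.2]. Following [16], let

$$\mathcal I=\{i:\|X_i-x\|\le\gamma+\rho\},\qquad \mathcal I_1=\{i:\|X_i-x\|\le\gamma-\rho\},\qquad\mathcal I_2=\mathcal I\setminus\mathcal I_1 .$$

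The adversary must keep the samples of $\mathcal I_1$ in the neighborhood. It can move each sample of the ring $\mathcal I_2$ in or out. We call $|\mathcal I_2|/|\mathcal I|$ the *ring fraction*.

**Definition 2.1 (Lightest-ring estimator).** Fix $k\in[N]$, $M\ge1$ and $\varepsilon\in(0,1/2]$, and let $q=(1+\varepsilon)/(1-\varepsilon)$. Let $R=R_N(x)$ be the $k$-th smallest of the distances $\|X_i-x\|$. The candidate radii are

$$\gamma_j=q^jR,\qquad\rho_j=\varepsilon\gamma_j,\qquad j=0,\dots,M-1 .$$

Let $(\hat\gamma,\hat\rho)$ be the first candidate with the smallest ring fraction, and denote that fraction by $\hat\varphi_N(x)$. The estimate $\hat\beta_N(x)$ is a minimizer of $f_{\hat\gamma,\hat\rho}$.

For $M=1$ this is the robust $k$-NN estimator of [16]. In general, set $s_j=(1-\varepsilon)q^jR$. Then $\gamma_j-\rho_j=s_j$ and $\gamma_j+\rho_j=s_{j+1}$, so the candidate rings are disjoint and adjacent. The selection requires only counting distances, and (1) is minimized once.

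The ring fraction limits what the adversary can do.

**Lemma 2.2 (Influence of the ring).** Let $g:\mathcal Y\to[0,1]$ be measurable, with $|g(y)-g(y')|\le\omega$ whenever $\mathbb D_{\mathcal Y}(y,y')\le\rho$. Every $\mathbb Q$ feasible in (1) satisfies

$$\Big|\mathbb E_{\mathbb Q}[g(Y)\,|\,X\in B(x,\gamma)]-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}g(Y_i)\Big|\le\frac{|\mathcal I_2|}{|\mathcal I|}+\omega .$$

If all $M$ rings are heavy, the mass of $B(x,s_j)$ grows exponentially in $j$. It is tempting to exclude this by showing that a slightly enlarged nearest neighbor ball usually has small mass. That statement is false.

**Example 2.3 (No doubling at the nearest neighbor radius).** Consider the points $\delta,\delta^2,\dots,\delta^N$ with $\delta>0$ small. Enlarging the 1-nearest neighbor ball of $\delta^i$ by the factor $1/(1-\delta)$ captures all $N-i$ smaller points. For about half of the points, the enlarged ball thus contains half of the data.

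In this example all the added mass lies in one tight cluster. Exponential growth across many rings produces *two separated* heavy sets, and this turns out to be rare for every measure.

**Theorem 2.4 (Light rings).** Let $\mu$ be a Borel probability measure on $\mathbb R^n$. Let $p\in(0,1)$ and $G,\bar q>1$, and let $h\ge1$ and $M\ge2h+1$ be integers. There is a Borel set $E$ with

$$\mu(E)\le\frac{32\,(600\,\bar q^{\,M}M/h)^n}{(1-G^{-h})\,G^{M-2h-1}}$$

that has the following property. Suppose that $x\notin E$, and that $s_j=q^js_0$ with $s_0>0$ and $1<q\le\bar q$. If $\mu(B^\circ(x,s_0))\le p$ and $\mu(B(x,s_1))\ge p/8$, then

$$\mu(B(x,s_{j+1}))\le G\,\mu(B(x,s_j))\quad\text{for some }j\in[M-1].$$

The bound does not depend on $p$, and one exceptional set serves all $s_0$ and $q$. Applying the theorem to an empirical measure gives a guarantee for every sample size.

**Proposition 2.5 (Finite sample ring fraction).** For every $\mu$, $k\in[N]$, $M\ge8$ and $t>0$,

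$$\mathbb P\Big(\hat\varphi_N(X)>24n\varepsilon+\frac{102n+8t}{M}\Big)\le e^{-t}.$$

## 3 Consistency Properties

We now let $k_N$, $M_N$ and $\varepsilon_N\in(0,1/2]$ depend on $N$, and we write $p_N=k_N/N$. The excess loss is

$$\mathcal E_N(x)=\mathcal L(\hat\beta_N(x)|x)-\min_\beta\mathcal L(\beta|x).$$

In mean estimation this is the squared error. The estimator is *consistent in mean* if $\mathbb E\int\mathcal E_N\,\mathrm d\mu\to0$. It is *pointwise consistent* if $\mathcal E_N(x)\to0$ in probability for $\mu$-almost every $x$. Either property is *universal* if it holds for every law of $(X,Y)$ and every loss allowed in Section 2.

All our negative results use the *binary model*: mean estimation with $Y\sim\mathrm{Bernoulli}(1/3)$ independent of $X$.

**Theorem 3.1 (Non-consistency of robust $k$-NN).** Suppose that $k_N\le k_N'$, $k_N\to\infty$ and $k'_N/N\to0$, and let $\varepsilon_N\in(0,1/2]$ be arbitrary. There is an atomless, compactly supported $\mu$ with the following property. Let $\gamma$ be the distance to the $\hat k$-th nearest neighbor, for any data-dependent integer $\hat k\in[k_N,k'_N]$. In the binary model, the minimizer of $f_{\gamma,\varepsilon_N\gamma}$ converges in probability to $1/2$ at every point of the support of $\mu$.

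For the lightest-ring estimator we assume that

$$k_N\to\infty\qquad\text{and}\qquad q_N^{\,nM_N}\,k_N/N\to0.\tag{A}$$

The second condition keeps the largest candidate local. If $\varepsilon_NM_N$ is bounded, (A) reduces to Stone's conditions.

Group the sample sizes into the finite blocks $\mathcal B_b=\{N:2^{-b-1}<p_N\le2^{-b}\}$, $b\ge0$. Let $\underline M_b=\min_{N\in\mathcal B_b}M_N$, with $\min\emptyset=\infty$. The decisive condition is

$$\sum_{b\ge0}\theta^{\underline M_b}<\infty\qquad\text{for every }\theta\in(0,1).\tag{T}$$

**Theorem 3.2 (Universal consistency).** Suppose that (A) holds.

(i) The lightest-ring estimator is universally consistent in mean if and only if $\varepsilon_N\to0$ and $M_N\to\infty$.

(ii) It is universally pointwise consistent if and only if $\varepsilon_N\to0$ and (T) holds. If moreover $k_N/\log\log N\to\infty$, then $\mathcal E_N(x)\to0$ almost surely for $\mu$-almost every $x$.

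(iii) The conditions on $M_N$ in (i) and (ii) remain necessary if the factors $q_N^j$ are replaced by any $M_N$ deterministic factors of size at least one, and the candidate is selected by any rule. The rule may even use the law of $(X,Y)$.

**Corollary 3.3 (Iterated logarithm).** Suppose that (A) holds, $k_N=\lceil N^a\rceil$ with $0<a<1$, $\varepsilon_N\to0$, and $M_N$ is nondecreasing. Universal pointwise consistency, in probability or almost surely, holds if and only if

$$M_N/\log\log N\to\infty .$$

For these $k_N$, the choice $M_N=\lceil\log(N+1)\rceil$ works for every $\varepsilon_N\to0$, however slowly it decreases. Any constant multiple of $\log\log N$ fails for every $\varepsilon_N>0$, however quickly it decreases.

The positive part follows from a statement that also covers a fixed ratio $\rho/\gamma$. Under (T), no covariate law gives the adversary an asymptotically larger ring fraction than a law with a density does.

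**Proposition 3.4 (Asymptotic ring fraction).** Suppose that (A) holds and $q_N\to q\in[1,3]$. For $\mu$-almost every $x$:

(i) $\sup_\beta|f_{\hat\gamma,\hat\rho}(\beta)-\mathcal L(\beta|x)|\le\hat\varphi_N(x)+o(1)$;

(ii) if $\mu$ has a density, then $\hat\varphi_N(x)=1-q^{-n}+o(1)$;

(iii) if $\mu$ is arbitrary and (T) holds, then $\hat\varphi_N(x)\le1-q^{-n}+o(1)$.

The $o(1)$ terms vanish in probability, and almost surely if $k_N/\log\log N\to\infty$.

In particular, the original estimator with $\varepsilon_N\to0$ is consistent when $X$ has a density. The extra candidates are needed only for singular laws and for uniform guarantees such as the following.

**Proposition 3.5 (Convergence rate).** In mean estimation, suppose that $\psi(x)=\mathbb E[Y|X=x]$ is $\Lambda$-Lipschitz. If $M\ge8$ and $\varepsilon\le1/M$, then for an absolute constant $C$,

$$\mathbb E\big(\hat\beta_N(X)-\psi(X)\big)^2\le C\Big(\frac1k+(1+\Lambda^2)\,\mathbb E R_N(X)^2+\frac{n^2}{M^2}\Big).$$

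For $n\ge2$ and any $\mu$ on the unit cube, $\mathbb ER_N(X)^2=O((k/N)^{2/n})$ uniformly in $\mu$ [3, Theorem 2.4]. The choices $k\asymp N^{2/(n+2)}$ and $1/\varepsilon=M\asymp N^{1/(n+2)}$ therefore give the usual optimal rate $N^{-2/(n+2)}$.

Finally, the selection step is itself safe against perturbations of the order of the ambiguity radius.

**Proposition 3.6 (Contaminated samples).** Suppose that (A) and (T) hold and that $\varepsilon_N\to0$. Before the estimate at $x$ is computed, let an adversary who sees the data move each $(X_i,Y_i)$ by at most $\varepsilon_NR_N(x)/2$. The convergence statements of Theorem 3.2(ii) still hold.

## Appendix A Proofs

### A.1 Proofs of Section 2

*Proof of Lemma 2.2.* Write $\mathbb Q=N^{-1}\sum_i\pi_i$ and $\alpha_i=\pi_i(X\in B(x,\gamma))$. Then $\alpha_i=1$ on $\mathcal I_1$ and $\alpha_i=0$ outside $\mathcal I$. The conditional expectation is within $\omega$ of $\sum_iw_ig(Y_i)$, where $w_i=\alpha_i/\sum_j\alpha_j$. Since $w_i\ge1/|\mathcal I|$ on $\mathcal I_1$, the total variation distance between $w$ and the uniform weights on $\mathcal I$ is at most $|\mathcal I_2|/|\mathcal I|$. ∎

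Theorem 2.4 needs two lemmas. Fix $\mu$ and $p\in(0,1)$, and define

$$r(x)=\sup\{r\ge0:\mu(B^\circ(x,r))\le p\}.$$

This function is finite and 1-Lipschitz, and $\mu(B^\circ(x,r(x)))\le p$. We use the volumetric fact that a ball of radius $t$ can be covered by at most $(1+2t/s)^n$ balls of radius $s$.

**Lemma A.1 (Thickened cone lemma).** For $z\in\mathbb R^n$ and $0<s\le t$, the set

$$H(z,s,t)=\{x:\ r(x)\ge s,\ \|x-z\|\le r(x)+t\}$$

has $\mu$-measure at most $(22t/s)^np$.

*Proof.* Write $H=H(z,s,t)$. Cover $B(z,2t)$ by at most $(13t/s)^n$ balls of radius $s/3$. If one of these balls contains a point $x\in H$, then it lies in $B^\circ(x,r(x))$ and has mass at most $p$.

Partition the unit sphere into at most $9^n$ Borel sets of diameter at most $1/2$, and consider the corresponding cones with apex $z$. Let $x=z+au$ and $x'=z+a'u'$ be points of $H$ in one cone, where $\|u\|=\|u'\|=1$ and $2t<a'\le a$. Then

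$$\|x-x'\|\le(a-a')+a'/2<a-t\le r(x).$$

For each such $x$, the set of these $x'$ therefore has mass at most $p$. Taking an increasing union shows that $H\setminus B(z,2t)$ has mass at most $p$ in each cone. The total is at most $((13t/s)^n+9^n)p\le(22t/s)^np$. ∎

Given $A,A'\ge1$, say that $x$ *sees* the pair $(z,z')$ if

$$0<\|z-z'\|\le A\,r(x)\qquad\text{and}\qquad\|x-z\|\le r(x)+A'\|z-z'\| .$$

**Lemma A.2 (Two heavy sets).** For $w>0$ there is a Borel set $E$ with $\mu(E)\le4(300AA')^np/w$ that contains every $x$ with the following property: there are Borel sets $S,S'$, each of mass at least $w$, such that $x$ sees every pair in $S\times S'$.

*Proof.* We may assume $w\le1$. For a finite nonempty set $Z$, let $H_Z$ be the set of points that see some pair in $Z\times Z$. We first show that

$$\mu(H_Z)\le(|Z|-1)(300AA')^np.\tag{2}$$

Order $Z$ as $z_1,z_2,\dots$, where $z_1$ is arbitrary and each later $z_i$ is farthest from $\{z_1,\dots,z_{i-1}\}$. Call that distance $\lambda_i$, and set $\lambda_1=\infty$. The sequence $\lambda_i$ is nonincreasing.

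Suppose that $x$ sees $(z,z')\in Z\times Z$, and let $d=\|z-z'\|$. Every point of $Z$ is within $d/4$ of the initial segment $\{z_i:\lambda_i>d/4\}$. Choose points of this segment within $d/4$ of $z$ and of $z'$. They are distinct and at most $3d/2$ apart. The later of the two, say $z_i$, thus satisfies

$$i\ge2,\qquad d/4<\lambda_i\le3d/2,\qquad\|z_i-z\|\le5d/4 .$$

It follows that $r(x)\ge2\lambda_i/(3A)$ and

$$\|x-z_i\|\le r(x)+(A'+5/4)d\le r(x)+9A'\lambda_i .$$

Hence $H_Z\subseteq\bigcup_{i\ge2}H(z_i,2\lambda_i/(3A),9A'\lambda_i)$, and Lemma A.1 gives (2).

Now let $Z$ consist of $T=\lceil2/w\rceil$ independent draws from $\mu$, and set $E=\{x:\mathbb P(x\in H_Z)\ge1/2\}$. This set is Borel because seeing is a Borel relation. If $x$ has the stated property, then $Z$ meets both $S$ and $S'$ with probability at least $1-2e^{-2}>1/2$, so $x\in E$. By Fubini's theorem and (2),

$$\mu(E)\le2\,\mathbb E\mu(H_Z)\le2(T-1)(300AA')^np\le4(300AA')^np/w.\qquad∎$$

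*Proof of Theorem 2.4.* Take $E$ from Lemma A.2 with

$$A=2\bar q^{\,M},\qquad A'=M/h,\qquad w=(1-G^{-h})G^{M-2h-1}p/8 .$$

It satisfies the asserted bound. Suppose that $x$, $s_0$ and $q$ meet the two mass conditions, but that $\mu(B(x,s_{j+1}))>G\mu(B(x,s_j))$ for all $j\in[M-1]$. We must show that $x\in E$. Let

$$S=B(x,s_{M-2h}),\qquad S'=B(x,s_M)\setminus B(x,s_{M-h}).$$

Then $\mu(S)\ge G^{M-2h-1}p/8\ge w$ and $\mu(S')\ge(1-G^{-h})G^{M-1}p/8\ge w$.

Let $z\in S$, $z'\in S'$ and $d_0=s_{M-h}-s_{M-2h}>0$. Since $s_0\le r(x)$, we have

$$d_0\le\|z-z'\|\le2s_M\le A\,r(x).$$

The increments of $(s_j)$ are increasing, so $s_{M-2h}-s_0\le(M/h)d_0$. This gives $\|x-z\|\le r(x)+A'\|z-z'\|$. Thus $x$ sees every pair in $S\times S'$, and $x\in E$. ∎

*Proof of Proposition 2.5.* Put $X_0=X$. Apply Theorem 2.4 to the empirical measure $\mu'$ of $X_0,\dots,X_N$, with $p=k/(N+1)$, $\bar q=q$, $h=\lfloor M/4\rfloor$ and $G=e^u$, where

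$$u=\frac4M\big(n\log(4800q^M)+\log64+t\big).$$

We have $h\ge M/8$, $M-2h-1\ge M/4$ and $uh\ge1$. Therefore

$$\mu'(E)\le64(4800q^M)^ne^{-uM/4}=e^{-t}.$$

For $X_i\notin E$, run the selection at $X_i$ using the other $N$ points. Let $K_j$ count those points in $B(X_i,s_j)$. If $R=0$, the ring fraction is zero. Otherwise $\mu'(B^\circ(X_i,s_0))\le p\le\mu'(B(X_i,s_1))$, so $K_{j+1}+1\le e^u(K_j+1)$ for some $j\in[M-1]$. The selected ring fraction is then at most

$$\frac{K_{j+1}-K_j}{K_{j+1}}\le2\,\frac{K_{j+1}-K_j}{K_{j+1}+1}\le2u .$$

Exchangeability gives $\mathbb P(\hat\varphi_N(X)>2u)\le e^{-t}$. Since $\log q\le3\varepsilon$, we have $2u\le24n\varepsilon+(102n+8t)/M$. ∎

### A.2 Proofs of Section 3

We start with a ratio law of large numbers of the type proved by Wellner [19]. For measurable $g:\mathcal Y\to[0,1]$, let

$$\Delta_N(x,g)=\sup_{r\ge0}\frac{\big|N^{-1}\sum_ig(Y_i)1\{X_i\in B(x,r)\}-\mathbb E[g(Y)1\{X\in B(x,r)\}]\big|}{\mu(B(x,r))+p_N}.$$

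**Lemma A.3 (Concentric balls).** For every $x$ and $g$, we have $\Delta_N(x,g)\to0$ in probability if $k_N\to\infty$, and almost surely if $k_N/\log\log N\to\infty$.

*Proof.* Let $F(r)=\mu(B(x,r))$. Randomizing within the jumps of $F$ yields uniform variables $U_i$ such that the pairs $(U_i,Y_i)$ are i.i.d. and, almost surely, $\|X_i-x\|\le r$ exactly when $U_i\le F(r)$. For $t\ge0$, let

$$S_N(t)=\sum_{i\le N}g(Y_i)1\{U_i\le t\},\qquad\nu(t)=\mathbb ES_1(t).$$

Both functions are nondecreasing, and $\nu$ is 1-Lipschitz.

Fix $\delta\in(0,1)$ and consider $2^j\le N<2^{j+1}$. Let $\kappa_j$ be the smallest $k_N$ in this range. Put $p=\kappa_j2^{-j-1}\le p_N$ and $t_l=p((1+\delta)^l-1)$ for $l\ge0$. Each summand of $S_N(t_l)$ has variance at most $t_l$, so the maximal form of Bernstein's inequality gives

$$\mathbb P\Big(\max_{N\le2^{j+1}}|S_N(t_l)-N\nu(t_l)|>\delta2^j(t_l+p)\Big)\le2e^{-\delta^2\kappa_j(1+\delta)^l/10}.$$

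For large $j$, the sum over $l$ is at most $4e^{-\delta^2\kappa_j/10}$. Note that $t_{l+1}-t_l=\delta(t_l+p)$. Outside these events, monotonicity therefore gives $|S_N(t)/N-\nu(t)|\le3\delta(t+p_N)$ for all $t\ge0$ and all $N$ in the range. The probability bound tends to zero if $\kappa_j\to\infty$, and it is summable if $\kappa_j/\log j\to\infty$. ∎

We use two consequences. First, if $\Delta_N(x,1)\le1/3$, the definition of $R$ gives

$$\mu(B^\circ(x,R))\le2p_N\qquad\text{and}\qquad\mu(B(x,R))\ge p_N/2.\tag{3}$$

Second, fix $c>0$. Uniformly over balls $B$ centered at $x$ with $\mu(B)\ge cp_N$, the number of samples in $B$ is $N\mu(B)(1+o(1))$, and the average of $g(Y_i)$ over them is $\mathbb E[g(Y)|X\in B]+o(1)$.

Only countably many $g$ occur below. In proving the positive results, we may thus argue along a sample path on which all the $\Delta_N(x,g)$ vanish. For convergence in probability, this is justified by passing to subsequences.

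We also use the Besicovitch differentiation theorem, which holds for every norm [10, §§2.8–2.9]. It states that for Radon measures $\nu,\mu$ and $\mu$-almost every $x$, the ratio $\nu(B(x,r))/\mu(B(x,r))$ has a finite limit as $r\downarrow0$. The limit is the density of the absolutely continuous part of $\nu$.

*Proof of Proposition 3.4.* (i) By the differentiation theorem, $\mu$-almost every $x$ has two properties:

- for some $c(x)>0$, we have $\mu(B(x,r))\ge c(x)r^n$ for all $r\le1$;
- $\mathbb E[\ell(Y,\beta)|X\in B(x,r)]\to\mathcal L(\beta|x)$ as $r\downarrow0$, for all $\beta$ in a countable dense subset of $\Theta$.

The first property and (3) give $R^n=O(p_N)$. By (A), it follows that $\hat\rho\le s_M\le q_N^{M_N}R\to0$.

The ball that defines the selected set $\mathcal I$ thus has vanishing radius and mass at least $p_N/2$. Hence $|\mathcal I|^{-1}\sum_{i\in\mathcal I}\ell(Y_i,\beta)\to\mathcal L(\beta|x)$ on the dense set, and uniformly on $\Theta$ by equicontinuity. Now apply Lemma 2.2 with $g=\ell(\cdot,\beta)$. By compactness, $\omega\to0$ uniformly in $\beta$ as $\hat\rho\to0$.

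(ii) For $\mu$-almost every $x$, the ratio $\mu(B(x,r))/r^n$ has a finite positive limit. By (3), $R>0$. Therefore $\mu(B(x,s_{j+1}))/\mu(B(x,s_j))\to q^n$ uniformly in $j<M_N$. All these balls have mass at least $(3^{-n}-o(1))p_N/2$, so the sample counts have the same limiting ratio.

(iii) Fix $\bar q>q$ and $G>\bar q^{\,n}$. Condition (T) implies $\underline M_b\to\infty$. For each large $b$ with $\mathcal B_b\neq\emptyset$, let $E_b$ be the set of Theorem 2.4 for $p=2^{1-b}$, $M=\underline M_b$ and $h=1$. Then $\mu(E_b)=O(\theta^{\underline M_b})$ for any $\theta\in(\bar q^{\,n}/G,1)$. By (T) and the Borel–Cantelli lemma, $\mu$-almost every $x$ lies in only finitely many $E_b$.

Fix such an $x$ and a large $N\in\mathcal B_b$. If $R=0$, then $\hat\varphi_N(x)=0$. Otherwise $0<s_0<R<s_1$, and (3) gives

$$\mu(B^\circ(x,s_0))\le2^{1-b},\qquad\mu(B(x,s_1))\ge2^{1-b}/8 .$$

Theorem 2.4 provides $j\in[\underline M_b-1]$ with $\mu(B(x,s_{j+1}))\le G\mu(B(x,s_j))$. Both balls have mass at least $p_N/2$, so $\hat\varphi_N(x)\le1-1/G+o(1)$. Let $\bar q\downarrow q$ and $G\downarrow q^n$ along sequences. ∎

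For the negative results we show that a heavy ring biases the estimate. The argument is a quantitative binary version of the maximal variance characterization in [16, Proposition 3.4].

**Lemma A.4 (Heavy rings cause bias).** Consider the binary model. For $G\in(1,2]$ and $\eta>0$, there is $\delta>0$ depending only on $G$ and $\eta$ with the following property. Suppose that $\Delta_N(x,1)$, $\Delta_N(x,\mathrm{id})$ and $\rho$ are at most $\delta$, that $\gamma\ge\max\{R_N(x),\rho\}$, and that

$$\mu(B(x,\gamma+\rho))\ge G\,\mu(B(x,\gamma-\rho)).\tag{4}$$

Then the minimizer of $f_{\gamma,\rho}$ lies in $[\frac G{G+2}-\eta,\ \frac12+\eta]$.

*Proof.* Consider weights with $\alpha_i=1$ on $\mathcal I_1$, $\alpha_i\in[0,1]$ on $\mathcal I_2$ and positive sum. The weighted means of the labels fill an interval $[a^-,a^+]$. Each sample in $\mathcal I_2$ can be moved radially into or out of $B(x,\gamma)$, so all these weights are attainable without changing a label. Moving the labels changes the loss by at most $2\rho$. Hence

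$$f^0\le f_{\gamma,\rho}\le f^0+2\rho,\qquad f^0(\beta)=\max_{a\in[a^-,a^+]}\{(\beta-a)^2+a(1-a)\}.$$

Let $a^\star$ be the point of $[a^-,a^+]$ nearest to $1/2$. Since $(a-a^\star)(1-2a^\star)\le0$ on this interval, $f^0(a^\star)=a^\star(1-a^\star)$. It follows that $f^0(\beta)\ge f^0(a^\star)+(\beta-a^\star)^2$. The minimizer of $f_{\gamma,\rho}$ is therefore within $\sqrt{2\rho}$ of $a^\star$.

Let $V=\mu(B(x,\gamma+\rho))$. For $\delta\le1/3$, we have $V\ge p_N/2$ by (3). The set $\mathcal I$ has $NV(1+O(\delta))$ elements, of which $NV(1/3+O(\delta))$ have label one. By (4), $\mathcal I_1$ has at most $NV(2/(3G)+O(\delta))$ elements with label zero.

Keeping all samples shows that $a^-\le1/3+O(\delta)$. Discarding the zeros in $\mathcal I_2$ shows that $a^+\ge G/(G+2)-O(\delta)$. For small $\delta$ we obtain $a^\star=\min\{a^+,1/2\}$, and the claim follows. ∎

Observe that $G/(G+2)>1/3$. Both constructions below use the inequalities

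$$(1-\varepsilon)(1+\varepsilon/4)<1-\varepsilon/4,\qquad(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/4\qquad(0<\varepsilon\le1/2).\tag{5}$$

*Proof of Theorem 3.1.* Define

$$\delta_l=\tfrac18\min\big(\{1/2\}\cup\{\varepsilon_N:k'_N/N\ge2^{-l-1}\}\big).$$

The minimum is over a finite set, so $\delta_l>0$. Let $d_1=1$ and $d_{l+1}=\delta_ld_l$. Let $\mu$ be the law of $u\sum_ld_l\xi_l$, where $u$ is a unit vector and the $\xi_l$ are independent fair bits.

Fixing the first $l$ bits defines a level-$l$ cell, of mass $2^{-l}$ and diameter at most $2\delta_ld_l$. Two points whose bits first differ at position $l$ have distance in $d_l[1-2\delta_l,1+2\delta_l]$.

Fix $x$ in the support. Almost surely its $\hat k$-th neighbor is another point of the support. Let $J$ be the first position at which their bits differ. Then $B^\circ(x,\gamma)$ contains the level-$J$ cell of $x$. By (3) applied to $k_N'$, we have $2^{-J}\le2k'_N/N$ with probability tending to one. Thus $\gamma\to0$ in probability, and on this event $\delta_J\le\varepsilon_N/8$.

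Let $\rho=\varepsilon_N\gamma$. By (5), the ball $B(x,\gamma+\rho)$ contains the level-$(J-1)$ cell of $x$, while $B(x,\gamma-\rho)$ meets the support only in its level-$J$ cell. So (4) holds with $G=2$, and Lemmas A.3 and A.4 finish the proof. ∎

*Proof of Theorem 3.2.*

**Sufficiency.** Proposition 3.4(i) gives $\mathcal E_N(x)\le2\hat\varphi_N(x)+o(1)$ for $\mu$-almost every $x$. If $\varepsilon_N\to0$ and $M_N\to\infty$, then $\mathbb E\hat\varphi_N(X)\to0$ by Proposition 2.5. Dominated convergence gives consistency in mean. The sufficiency statements in (ii) follow from Proposition 3.4(iii) with $q=1$.

**Necessity of $\varepsilon_N\to0$.** Otherwise $q_N^n\ge G$ along a subsequence, for some $G\in(1,2]$. Take the binary model with $\mu$ uniform on the unit ball. At each interior point, (3) and (A) give $s_M\to0$ in probability. With probability tending to one, all candidates then satisfy (4) along the subsequence. Lemma A.4 rules out both kinds of consistency.

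**Necessity of the conditions on $M_N$.** We prove the general statement (iii). If $M_N\not\to\infty$, then $\underline M_b$ is bounded along a subsequence, so (T) fails. In both cases we may therefore fix $\theta\in[1/4,1)$ with $\sum_b\theta^{\underline M_b}=\infty$. Let $G=\theta^{-1/2}\in(1,2]$.

*Step 1: a pattern that defeats all candidates.* Fix $N$. Write $M=M_N$ and $\varepsilon=\varepsilon_N$, and let $1\le a_1\le\dots\le a_M$ be the factors. Put $a_0=1$.

Set $c_0=32$ and $c_i=\lceil Gc_{i-1}\rceil$ for $i\in[M]$, and then round $c_M$ up to a power of two, $2^{v(M)}$. Before rounding, $c_i+\frac1{G-1}\le G(c_{i-1}+\frac1{G-1})$. Hence $2^{v(M)}\le C_GG^M$ for a constant $C_G$.

The *pattern for $N$* is a set of $2^{v(M)}$ distinct real numbers, consisting of:

- a *marked* point at $0$;
- cluster $0$, with $31$ points in $[1,1+\varepsilon/8]$;
- cluster $i$, with $c_i-c_{i-1}$ points in $[a_i,a_i+\varepsilon/8]$, for each $i\in[M]$.

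*Step 2: choice of sample sizes.* For nonempty blocks let $v_b=v(\underline M_b)$. Then $\sum_b4^{-v_b}=\infty$. The sum still diverges after we discard all $b$ with $v_b>b+3$. To each remaining $b$ attach the interval $W_b=(b+3-v_b,\,b+3]\subset(0,\infty)$. We claim that there are $b_1<b_2<\cdots$ with disjoint intervals and

$$\sum_l2^{-v_{b_l}}=\infty.\tag{6}$$

If some value of $v_b$ occurs infinitely often, choose infinitely many disjoint intervals of that length. This case applies whenever $M_N\not\to\infty$.

Otherwise, list the intervals by nondecreasing length, and keep each one that is disjoint from those already kept. Every interval meets a kept interval that is no longer than itself. A kept interval of length $v'$ meets at most $2v\le2^v$ intervals of any given length $v\ge v'$. Hence

$$\sum_b4^{-v_b}\le\sum_l\sum_{v\ge v_{b_l}}2^v4^{-v}=2\sum_l2^{-v_{b_l}},$$

which proves (6).

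Choose $N_l\in\mathcal B_{b_l}$ with $M_{N_l}=\underline M_{b_l}$. Put $e_l=b_l+3$ and $e_0=0$. Disjointness gives $e_l-v_{b_l}\ge e_{l-1}$.

*Step 3: the measure.* Let $A_l$ be the largest factor for $N_l$. Let $T_l$ be the union of $2^{e_l-v_{b_l}-e_{l-1}}$ copies of the pattern for $N_l$, translated by distinct nonnegative multiples of $10A_l$. Let the $\xi_l$ be independent and uniform on $T_l$, and let $\mu$ be the law of $u\sum_ld_l\xi_l$ for a unit vector $u$.

Since each $T_l$ is finite, we can choose $d_l>0$ recursively, decreasing so fast that:

- $\sum_{i>l}d_i\max T_i\le\varepsilon_{N_l}d_l/8$;
- points that differ in one of the first $l-1$ digits are more than $2A_ld_l$ apart;
- $A_ld_l\to0$.

Fixing the first $l$ digits defines a level-$l$ cell of mass $2^{-e_l}$. Let $F_l$ be the set of points whose $l$-th digit is a marked point. The sets $F_l$ are independent under $\mu$, and $\mu(F_l)=2^{-v_{b_l}}$.

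*Step 4: all rings are heavy on $F_l$.* Let $x\in F_l$, $N=N_l$ and $\varepsilon=\varepsilon_N$, and suppose that (3) holds. The level-$l$ cell of $x$ lies within distance $\varepsilon d_l/8$ of $x$. The cells of cluster $i$ in the same copy of the pattern lie at distances in $a_id_l[1-\varepsilon/4,1+\varepsilon/4]$. All other cells are farther than $2A_ld_l$.

We have $4\cdot2^{-e_l}<p_N\le8\cdot2^{-e_l}$. One cell thus has mass less than $p_N/2$, and 32 cells have mass more than $2p_N$. By (3),

$$R\in d_l[1-\varepsilon/4,1+\varepsilon/4].$$

Consider any candidate $\gamma=a_iR$, $\rho=\varepsilon\gamma$. By (5), the ball $B(x,\gamma+\rho)$ contains at least $c_i$ cells, and $B(x,\gamma-\rho)$ meets at most $c_{i-1}$. So (4) holds. Moreover, $\rho\le A_ld_l$.

By Lemma A.4 there are constants $\delta,c>0$ such that, for all large $l$ and whichever candidate is selected,

$$x\in F_l\ \text{ and }\ \max\{\Delta_{N_l}(x,1),\Delta_{N_l}(x,\mathrm{id})\}\le\delta\quad\Longrightarrow\quad\mathcal E_{N_l}(x)\ge c .$$

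By (6) and the second Borel–Cantelli lemma, $\mu$-almost every $x$ lies in infinitely many $F_l$. Lemma A.3 then gives $\limsup_N\mathbb P(\mathcal E_N(x)\ge c)=1$. Pointwise consistency therefore fails at almost every point.

If $M_N\not\to\infty$, then $\mu(F_l)$ equals a constant $2^{-v}$. Lemma A.3 and dominated convergence give $\liminf_l\mathbb E\int\mathcal E_{N_l}\,\mathrm d\mu\ge c2^{-v}$, so consistency in mean fails too. ∎

*Proof of Corollary 3.3.* Since $k_N/\log\log N\to\infty$, it suffices to show that (T) is equivalent to $M_N/\log\log N\to\infty$. We have $p_1=1$ and $p_{N+1}\ge p_N/2$, so the sequence $p_N$ skips no block. Also $\log\log N=\log b+O(1)$ for $N\in\mathcal B_b$ and large $b$.

If $M_N/\log\log N\to\infty$, then $\underline M_b/\log b\to\infty$ and (T) holds. Otherwise there are $c>0$ and infinitely many $b$ for which some $N\in\mathcal B_b$ has $M_N\le c\log b$. Each earlier block contains an index smaller than $N$, so $\underline M_{b'}\le c\log b$ for all $b'\le b$. With $\theta=e^{-1/(2c)}$, the partial sum in (T) up to $b$ is at least $\sqrt b$. ∎

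*Proof of Proposition 3.5.* The objective (1) is a supremum of functions $(\beta-m_{\mathbb Q})^2+\sigma^2_{\mathbb Q}$, where $m_{\mathbb Q}$ and $\sigma^2_{\mathbb Q}$ are the conditional mean and variance. Its minimizer therefore lies between $\inf m_{\mathbb Q}$ and $\sup m_{\mathbb Q}$. Let $\bar Y$ be the average response over the selected set $\mathcal I$. Lemma 2.2 gives

$$|\hat\beta_N-\bar Y|\le\hat\varphi_N+\hat\rho .$$

The set $\mathcal I$ depends only on the covariates and has at least $k$ elements. Given the covariates, $\bar Y$ thus has variance at most $1/(4k)$ and bias at most $\Lambda s_M$. Finally, $\hat\rho\le s_M\le e^3R$, and integrating Proposition 2.5 gives $\mathbb E\hat\varphi_N(X)^2=O(n^2/M^2)$. ∎

*Proof of Proposition 3.6.* Tildes denote quantities computed from the perturbed sample. If $R=0$, no sample moves and the ring fraction is zero. Otherwise let $d=\varepsilon_NR/2$. Since $|\tilde R-R|\le d$, we have

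$$d\le\varepsilon_N\tilde R,\qquad0<\tilde s_0\le R\le\tilde s_3,\qquad\tilde s_{j+1}-\tilde s_j\ge d .$$

Repeat the proof of Proposition 3.4(iii) for the radii $\tilde s_{3j}$, with ratio $q_N^3\to1$ and with $\lfloor\underline M_b/3\rfloor$ in place of $\underline M_b$. Condition (T) is unaffected by this change. For almost every $x$, we obtain $j$ with $3j+3\le M_N$ such that the clean counts in $B(x,\tilde s_{3j})$ and $B(x,\tilde s_{3j+3})$ have ratio $1+o(1)$. The perturbed counts at the radii $\tilde s_{3j+1}$ and $\tilde s_{3j+2}$ lie between these two counts. Hence the selected ring fraction $\tilde\varphi$ tends to zero.

Let $(\tilde\gamma,\tilde\rho)$ be the selected candidate. Since $d\le\tilde\rho$, the clean empirical measure belongs to its ambiguity set. At least $(1-\tilde\varphi)k_N$ clean samples lie in $B(x,\tilde\gamma)$. The clean empirical measure is thus eventually feasible in (1), and by Lemma A.3 this ball eventually has mass at least $p_N/8$.

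By Lemma 2.2, the objective is uniformly within $2\tilde\varphi+o(1)$ of the clean average of $\ell(Y_i,\beta)$ over $B(x,\tilde\gamma)$. As in the proof of Proposition 3.4(i), $\tilde\gamma\to0$ and this average converges uniformly to $\mathcal L(\beta|x)$. ∎
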